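# Seven Messages Suffice: An Index Coding Capacity Region That Is Not a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sadeghi found a nine-message index coding problem whose polymatroidal bound is improved by a non-Shannon-type inequality. We ask whether finitely many information inequalities always suffice for problems this small, and show that they do not. We give a single-server problem with seven messages, one per receiver, whose capacity region is not a polytope. Near one of its faces, the gain of nonlinear over linear codes grows like the square root of the distance from the face, up to a logarithmic factor. Seven messages are therefore enough to defeat both Shannon-type inequalities and vector linear codes over every finite field. For the symmetric capacity we obtain both separations with eleven messages, whereas the smallest instance we know of that needs nonlinear codes has 36. We also give a two-server problem with six messages whose capacity region is not a polytope.

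## I. Introduction

In index coding [1], a server broadcasts $n$ messages to $n$ receivers. Each receiver wants one message and already knows some of the others. For $n\le5$, the capacity region is the polytope given by the polymatroidal (PM) bound [2], which uses only Shannon-type inequalities.

Larger problems need more. Sun and Jafar [3] improved the PM bound with the Zhang–Yeung inequality [4] on a problem with eleven messages. Baber et al. [5] did so for a guessing game on ten vertices. The smallest example known to us is due to Liu and Sadeghi [6, Example 5]. It has nine messages, and the Zhang–Yeung inequality lowers its sum-rate bound from $19/6$ to $25/8$. Vector linear codes are also insufficient in general [7]. With one receiver per message, the smallest example known to us has 36 messages [8].

The example in [6] is tightened by two applications of a single inequality. This raises a question: *can the capacity region of such a small problem always be reached by adding finitely many more?* Matúš [9] proved that no finite list generates all linear information inequalities, and Chan and Grant [10] deduced that network coding regions need not be polyhedral. Their networks, however, are built to encode an arbitrary entropy function and are far larger.

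In this paper, we answer the question in the negative with a seven-message problem. We prove an infinite family of converse bounds and construct nonlinear codes showing that no finite family can replace it. The same problem reduces the message counts above from nine and 36 to seven. A version with eleven messages gives both separations for the symmetric capacity, which is the quantity studied in [8]. We then treat a two-server version. The single-server case $n=6$ remains open.

Several ingredients are borrowed. Playing an infinite family of inequalities against a curve of distributions is the method of [9], explained further in [11]. Our distribution is a form of the classical four-atom violation of Ingleton's inequality (see [12]). Covering by random translates is used as in [13], [14]. Using the Vámos matroid to defeat Shannon-type inequalities goes back to [15]. Our contribution is a side information pattern that fits these ingredients into seven messages.

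*Notation:* We write $[a]=\{1,\dots,a\}$ and $R_S=\sum_{i\in S}R_i$. Braces are dropped for small sets, so $R_{124}=R_1+R_2+R_4$. Entropies are in bits, $H_b$ is the binary entropy function, and $\mathbf e_i$ is the $i$-th unit vector.

## II. System Model

The messages $X_i\in\{0,1\}^{u_i}$, $i\in[n]$, are independent and uniform. Receiver $i$ wants $X_i$ and knows $\mathbf X_{A_i}$. Its interfering set is $B_i=[n]\setminus(A_i\cup\{i\})$.

In distributed index coding (DIC), server $J\subseteq[n]$ broadcasts a function $Y_J$ of $\mathbf X_J$ over a link of capacity $C_J$. A rate tuple $\mathbf R$ is achievable if there are codes with arbitrarily small error probability in which, for some integer $r\geq1$, each $u_i\ge rR_i$ and each $Y_J$ has at most $rC_J$ bits. Centralized index coding (CIC) is the case of a single server $[n]$ with capacity 1 and output $Y$.

The capacity region $\mathscr C$ is the closure of the set of achievable tuples. It is convex by time sharing. The symmetric capacity $C_{\rm sym}$ is the largest $R$ with $(R,\dots,R)\in\mathscr C$.

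A code is *linear* if its messages and outputs are vectors over a finite field and its encoders are linear, with lengths still measured in bits. Allowing only linear codes, over any field and of any block length, gives the region $\mathscr C_{\rm lin}$.

## III. Preliminaries

We use three known results.

**Proposition 1 (PM bound; [2], [6, Appendix A]).** *For a CIC problem, every point of $\mathscr C$ is dominated by a tuple $\mathbf R$ for which there is a monotone submodular set function $g$ with $g(\emptyset)=0$, $g([n])\le1$, and*
$$g(B\cup\{i\})=g(B)+R_i,\qquad B\subseteq B_i,\ i\in[n].\tag{1}$$
*Here $R_i$ and $g(S)$ are the limits of $u_i/r$ and $H(Y|\mathbf X_{[n]\setminus S})/r$ along a sequence of codes. For a point of $\mathscr C_{\rm lin}$ these codes can be taken linear.*

Let $\mathscr C_{\rm PM}$ be the set of rate tuples dominated by some $\mathbf R$ that admits such a function $g$, whether or not $g$ comes from codes.

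A set $S$ is *acyclic* if it can be ordered so that each member $i$ has all earlier members in $B_i$. In that case (1) gives $R_S=g(S)\le1$.

For four random variables, put
$$\square=I(C;D|A)+I(C;D|B)+I(A;B)-I(C;D).$$

**Proposition 2 (Ingleton [16]).** *If $A,B,C,D$ are affine functions of a uniform vector over a finite field, then $\square\ge0$.*

**Proposition 3 (Matúš [9]).** *For any finite-valued $A,B,C,D$ and any integer $k\ge0$,*
$$k\,\square+I(A;C|D)+\frac{k(k+1)}2\big[I(A;D|C)+I(C;D|A)\big]\ge0.\tag{2}$$

Up to relabeling, (2) is series (ii) in [11, Section III-B] with $E=D$. It is of Shannon type for $k=0$ and is the Zhang–Yeung inequality for $k=1$. By averaging, it still holds when every term is conditioned on a further random variable.

## IV. Main Results

### A. A 7-Message CIC Problem

**Definition 1.** The problem $\mathcal P_7$ has the following side information and interfering sets.

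| $i$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $A_i$ | 3,6,7 | 4,6,7 | 2,5,7 | 1,5,7 | 1,2,7 | 1,2,3,4,5,7 | 3,4 |
| $B_i$ | 2,4,5 | 1,3,5 | 1,4,6 | 2,3,6 | 3,4,6 | none | 1,2,5,6 |

The problem is invariant under the *mirror map*, which swaps 1 with 2 and 3 with 4. The following sets, each listed in a valid order, are acyclic:
$$\{2,4,1\},\ \{1,3,2\},\ \{4,1,3\},\ \{3,2,4\},\ \{5,2,1,7\},\ \{6,4,3,5\}.\tag{3}$$

We study the quantities
$$W(\mathbf R)=2R_{1234}+R_{567},\qquad \delta(\mathbf R)=W(\mathbf R)-3,$$
$$\sigma(\mathbf R)=(1-R_{124})+(1-R_{1257}).$$
By (3), $\sigma\ge0$ on $\mathscr C_{\rm PM}$. It measures the slack in two acyclic constraints. The next proposition shows that $\delta$ measures the excess over a bound obeyed by all linear codes.

**Proposition 4 (Converse).** *For $\mathcal P_7$, every $\mathbf R\in\mathscr C_{\rm lin}$ has $\delta\le0$. Every $\mathbf R\in\mathscr C$ satisfies*
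$$\delta\le\frac{R_5}{k+1}+\frac k2\,\sigma,\qquad k=0,1,2,\dots\tag{4}$$
*The case $k=0$ also holds on $\mathscr C_{\rm PM}$.*

Appendix A contains the proof. For intuition, consider a linear code of high rate and work modulo the signal spaces of messages 5 and 6. Receiver 7 forces the spaces of messages 1 and 2 to overlap. Receivers 1 to 4 push this overlap into the spaces of both 3 and 4, which must be independent. The overlap thus acts as the middle of an alignment chain from 3 to 4, although it is not a message. A nonlinear code need not have any such overlap.

To construct codes, let $Z_1,Z_2$ be independent Bernoulli$(\epsilon)$ variables, and put
$$Z_6=Z_1Z_2,\quad Z_3=Z_1-Z_6,\quad Z_4=Z_2-Z_6,\quad Z_5=Z_1+Z_2-Z_6.$$
These indicate the intersection, the two differences and the union of two events. They satisfy
$$Z_1=Z_3+Z_6,\quad Z_2=Z_4+Z_6,\quad Z_3=Z_5-Z_2,\quad Z_4=Z_5-Z_1,\tag{5}$$
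which matches the side information of receivers 1 to 4. Define
$$\begin{aligned}
r_1=r_2&=H(Z_1)=H_b(\epsilon), & r_5&=H(Z_5|Z_1)=(1-\epsilon)r_1,\\
r_3=r_4&=H(Z_3)=H_b(\epsilon-\epsilon^2), & r_6&=H(Z_6|Z_3)=(1+\epsilon)r_1-r_3,\\
r_7&=I(Z_3;Z_4), & T&=\textstyle\sum_{i=1}^6r_i-H(Z_1,Z_2)=2r_1+r_3 .
\end{aligned}$$

**Proposition 5 (Achievability).** *For every rational $\epsilon\in(0,1)$, the tuple $\mathbf R^\epsilon=(r_1,\dots,r_7)/T$ lies in the capacity region of $\mathcal P_7$ and is approached by zero-error codes.*

Appendix B contains the proof. Since $r_5+r_6=2r_1-r_3$, substitution gives
$$\delta(\mathbf R^\epsilon)=\frac{r_7}{T}>0,\qquad \sigma(\mathbf R^\epsilon)=\frac{r_3-r_5-r_7}{T}.\tag{6}$$

The two propositions lead to our first theorem, proved in Appendix C.

**Theorem 1.** *For $\mathcal P_7$,*
$$\max_{\mathscr C_{\rm lin}}W=3,\qquad 3.043<\max_{\mathscr C}W\le\frac{25}8,\qquad \max_{\mathscr C_{\rm PM}}W=\frac{19}6 .$$
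*In particular, $\mathscr C_{\rm lin}\subsetneq\mathscr C\subsetneq\mathscr C_{\rm PM}$.*

The two values $19/6$ and $25/8$ of [6] thus reappear with two fewer messages, now for a weighted sum-rate.

### B. No Finite Family of Inequalities Suffices

Let
$$F(t)=\max\{\delta(\mathbf R):\mathbf R\in\mathscr C,\ \sigma(\mathbf R)\le t\}$$
be the largest excess over the linear bound at slack at most $t$.

**Theorem 2.** *For $\mathcal P_7$, we have $0\le F(t)\le\sqrt{2t/3}$ for all $t\ge0$, and*
$$F(t)\ge(1-o(1))\sqrt{\frac{2t}{3\ln(1/t)}}\qquad\text{as }t\to0^+.$$
*Consequently, the capacity region of $\mathcal P_7$ is not a polytope.*

Appendix D contains the proof. The bounds determine the exponent $1/2$. We do not know whether the logarithmic factor is necessary.

Suppose an outer bound is obtained by imposing finitely many linear constraints on the joint entropies of finitely many random variables, including any auxiliary ones. That bound is a projection of a polyhedron, so by Theorem 2 it cannot be tight for $\mathcal P_7$. Together with the result of [2] for $n\le5$, this gives the following.

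**Corollary 1.** *The least number of messages in a CIC problem whose capacity region is not a polytope is 6 or 7. The least number for which the PM bound is not tight is also 6 or 7.*

### C. Symmetric Capacity and Two Servers

Let $\mathcal P_{11}$ be obtained from $\mathcal P_7$ by splitting each of the messages $1,2,3,4$ into two halves. Each half of message $i$ gets its own receiver, which knows all parts of the messages in $A_i$ and nothing else. Receivers 5, 6 and 7 keep their side information.

**Theorem 3.** *For $\mathcal P_{11}$, the best symmetric rate of linear codes is $3/19$, the PM bound on the symmetric rate is $1/6$, and*
$$\frac3{19}<0.1593<C_{\rm sym}\le\frac{15}{92}<\frac16 .$$

The weighted alignment chain bounds of [6] are derived from Proposition 1, so they cannot go below $1/6$ here.

Message 7 can also be traded for a second server.

**Theorem 4.** *Consider the DIC problem with messages $1,\dots,6$, side information $A_i\setminus\{7\}$ from Definition 1, and two servers $[6]$ and $\{3,4\}$, each of capacity $1/2$. Its capacity region is not a polytope.*

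Theorems 3 and 4 are proved in Appendices E and F.

## Appendix A: Proof of Proposition 4

With all rates moved to the left, each claimed inequality has nonnegative coefficients. We may therefore assume that $\mathbf R$ itself satisfies (1). For $S\subseteq[6]$ define
$$h(S)=R_S+g([6]\setminus S)-g([6]),\qquad K=h([6]).$$
The function $h$ is submodular and $h(\emptyset)=0$. It is monotone because $g(\{i\})=R_i$, and $h(i)\le R_i$ because $g$ is monotone. We write $h(S|S')=h(S\cup S')-h(S')$ and form mutual informations from $h$ in the usual way.

For a code, the chain rule gives
$$H(\mathbf X_S|Y,X_7)=H(\mathbf X_S)+H(Y|\mathbf X_S,X_7)-H(Y|X_7).$$
So if $g$ comes from codes, then $h(S)$ is the limit of $H(\mathbf X_S|Y,X_7)/r$, and $h$ obeys (2). For a linear code, conditioning on $(Y,X_7)$ leaves the messages uniform on an affine subspace, so $h$ also obeys $\square\ge0$. Throughout, $(A,B,C,D)=(1,2,3,4)$.

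**Lemma 1.** *For any $(\mathbf R,g)$ as in the definition of $\mathscr C_{\rm PM}$,*
$$\square\le-\delta,\qquad I(1;3|4)\le R_5-\delta,\qquad I(1;4|3)+I(3;4|1)\le\sigma .$$

*Proof.* We have $g([6])\le1$, and $g(1256)\le1-R_7$ by (1). Hence
$$K\ge R_{[6]}-1,\qquad K-h(34)=R_{1256}-g(1256)\ge R_{12567}-1.\tag{7}$$
Adding twice the first inequality to the second gives
$$E:=h(34)+R_{12}+2R_{56}-3K\le-\delta.\tag{8}$$

For $i\in[6]$, the complement of $A_i\setminus\{7\}$ in $[6]$ is $B_i\cup\{i\}$. Thus (1) gives $h(i|A_i\setminus\{7\})=0$, that is,
$$h(1|36)=h(2|46)=h(3|25)=h(4|15)=h(5|12)=h(6|12345)=0.$$
Applying these relations in turn shows that
$$h(12)=h(346)=h(456)=K.$$
It follows that
$$h(4|13)\ge h(4|136)=K-h(36)\ge K-h(3)-R_6,\tag{9}$$
$$h(14)\le h(15)\le h(1)+R_5.\tag{10}$$
The mirror images are $h(3|24)\ge K-h(4)-R_6$ and $h(23)\le h(2)+R_5$. Using all four,
$$\square=h(34)+h(14)+h(23)-h(4|13)-h(3|24)-h(3)-h(4)-K\le E.$$
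With (8), this is the first claim.

Next, $h(456)=K$ gives $h(4)\ge K-R_{56}$. Also
$$h(1|3)\ge h(1|235)=K-h(25)\ge K-R_{25}.$$
Combining this with (9),
$$h(134)=h(3)+h(1|3)+h(4|13)\ge2K-R_{256}.$$
Therefore, by (10),
$$I(1;3|4)=h(14)+h(34)-h(4)-h(134)\le E+R_5,$$
and (8) gives the second claim.

Finally, (7), (9) and (10) give
$$I(1;4|3)=h(34)-h(3)-h(4|13)\le h(34)-K+R_6\le1-R_{1257},$$
$$I(3;4|1)=h(4|1)-h(4|13)\le R_{356}-K\le1-R_{124}.$$
Their sum is the third claim. ∎

For linear codes, Lemma 1 gives $\delta\le-\square\le0$. For arbitrary codes, substituting Lemma 1 into (2) gives
$$0\le-k\delta+(R_5-\delta)+\frac{k(k+1)}2\sigma,$$
which is (4). For $k=0$ we used only $I(1;3|4)\ge0$, so that case holds on $\mathscr C_{\rm PM}$. ∎

## Appendix B: Proof of Proposition 5

We first build a set of words in which each symbol is determined by the corresponding side information. We then cover the message space with translates of this set.

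*Step 1: Labels.* Let $N\to\infty$ through integers for which $N\epsilon$ and $N\epsilon^2$ are integers. Let $\mathcal T$ be the set of pairs $(z_1,z_2)$ of binary $N$-sequences whose joint type is the law of $(Z_1,Z_2)$. Each pair determines sequences $z_3,\dots,z_6$ letter by letter.

For $i\le4$, the sequence $z_i$ ranges over a type class of size $q_i=2^{Nr_i+o(N)}$. Label this class bijectively by $\mathbb Z_{q_i}$.

Given $z_1$, or given $z_2$, there are at most $2^{Nr_5}$ candidates for $z_5$. Given $z_3$, or given $z_4$, there are at most $2^{Nr_6}$ candidates for $z_6$. For $i=5,6$, put $q_i=\lceil8\cdot2^{Nr_i}\rceil$ and label the possible sequences $z_i$ independently and uniformly in $\mathbb Z_{q_i}$.

Call a pair in $\mathcal T$ *good* if, in each of its four candidate lists, no other candidate shares the label of the true sequence. Each list fails with probability at most $1/8$. We may therefore fix a labeling for which at least half of the pairs are good.

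Let $G=\prod_{i=1}^6\mathbb Z_{q_i}$, and let $\mathcal S\subseteq G$ be the set of label vectors of good pairs. Distinct pairs give distinct vectors. The set $\mathcal S$ has the following property:

(∗) On $\mathcal S$, each coordinate $i$ is a function of the coordinates in $A_i\setminus\{7\}$.

Indeed, label 3 gives $z_3$, label 6 then gives $z_6$ by goodness, and (5) gives $z_1$. Coordinates 2, 3 and 4 are handled in the same way. Labels 1 and 2 determine the pair, and hence labels 5 and 6.

*Step 2: Covering.* Write $G=G'\times G''$, where $G'$ consists of coordinates 3 and 4. The value of $(z_3,z_4)$ splits $\mathcal T$ into $P=2^{NH(Z_3,Z_4)+o(N)}$ classes. By permutation symmetry, all classes have the same size $M=|\mathcal T|/P$.

Since half of the pairs are good, at least $P/4$ classes contain at least $M/4$ good pairs each. Let $\mathcal S'\subseteq G'$ be the set of labels of these classes. For $a\in\mathcal S'$, let $\mathcal S_a=\{b\in G'':(a,b)\in\mathcal S\}$. Put
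$$L'=\Big\lceil\frac{4|G'|}{P}\ln(3|G|)\Big\rceil,\qquad L''=\Big\lceil\frac{4|G''|}{M}\ln(3|G|)\Big\rceil .$$

Choose shifts $s'_1,\dots,s'_{L'}\in G'$ and $s''_1,\dots,s''_{L''}\in G''$ independently and uniformly. A given point of $G'$ lies in none of the sets $\mathcal S'+s'_j$ with probability at most $1/(3|G|)$. For each $a\in\mathcal S'$, the same bound holds for a given point of $G''$ and the sets $\mathcal S_a+s''_j$. There are at most $2|G|$ such events, so we may fix shifts for which none occurs.

*Step 3: The code.* Regard the first six messages as $(x',x'')\in G$, and let $x_7\in\mathbb Z_{L'}$. The server finds the first index $j'$ with $a:=x'-s'_{j'}\in\mathcal S'$. It then finds an index $j''$ with $x''-s''_{j''}\in\mathcal S_a$, and broadcasts
$$\big((j'+x_7)\bmod L',\ \ j''\big).$$

The index $j'$ depends only on $x_3$ and $x_4$, so receiver 7 computes it and obtains $x_7$. Every other receiver knows $x_7$ and so obtains both indices. It then knows a shift that carries $(x',x'')$ into $\mathcal S$, and decodes by (∗). No errors occur.

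Finally, $|\mathcal T|=2^{NH(Z_1,Z_2)+o(N)}$ and $\ln(3|G|)=O(N)$. Hence
$$\log L'=Nr_7+o(N),\qquad \log(L'L'')=NT+o(N).\tag{11}$$
Rounding the alphabet sizes to powers of two costs $O(1)$ bits, so the rates tend to $\mathbf R^\epsilon$. ∎

## Appendix C: Proof of Theorem 1

*Linear codes.* Proposition 4 gives $W\le3$. Broadcasting $x_1+x_6$ achieves $\mathbf e_1+\mathbf e_6$, for which $W=3$.

*Nonlinear codes.* For $\epsilon=1/2$ we have $r_3=H_b(1/4)=0.81127\ldots$, $r_7=2r_3-3/2$ and $T=2+r_3$. By (6), $\delta(\mathbf R^{1/2})>0.043$.

*Upper bounds.* Let $\sigma'=(1-R_{123})+(1-R_{1257})$ be the mirror image of $\sigma$. Expanding both sides verifies the identity
$$3(\delta+R_5)+\sigma+\sigma'=R_{1257}+3R_{3456}+R_{134}+R_{234}-5 .$$
By (3), it follows that on $\mathscr C_{\rm PM}$
$$3(\delta+R_5)+\sigma+\sigma'\le1.\tag{12}$$
The case $k=0$ of (4) says $\delta\le R_5$. So (12) gives $\delta\le1/6$ on $\mathscr C_{\rm PM}$.

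On $\mathscr C$, the case $k=1$ and its mirror image give $\sigma+\sigma'\ge4\delta-2R_5$. Then (12) yields $7\delta+R_5\le1$, and hence $\delta\le1/8$.

*A point attaining the PM bound.* Let $\mathbf w=(2,2,2,2,1,1,1)$, and call the sets $B_1,B_2,B_3,B_4,B_7$ *special*. From Definition 1, the union of any two distinct special sets has $\mathbf w$-weight at least 8. Put $\chi(S)=1$ if $S$ contains a special set and $\chi(S)=0$ otherwise, and define
$$\rho(S)=\min\{6,\ w_S-\chi(S)\}.$$
Contracting 5 and 6 and deleting 7 leaves the Vámos polymatroid.

The function $\rho$ is monotone, since every weight is at least 1. To check submodularity, take two sets $S,S'$. If either has $\rho=6$, the inequality follows from monotonicity. Otherwise,
$$\rho(S)+\rho(S')=w_{S\cup S'}+w_{S\cap S'}-\chi(S)-\chi(S').\tag{13}$$
If $S$ and $S'$ contain two distinct special sets, one in each, then (13) is at least $6+w_{S\cap S'}$. In all other cases, $\chi(S)+\chi(S')\le\chi(S\cup S')+\chi(S\cap S')$. Either way, (13) is at least $\rho(S\cup S')+\rho(S\cap S')$.

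For $i=1,\dots,7$, the values $\rho(B_i)$ are $4,4,4,4,5,0,5$, and the values $\rho(B_i\cup\{i\})$ are $6,6,6,6,6,1,6$. Each difference equals $w_i=\rho(\{i\})$. By submodularity, the difference is the same for every $B\subseteq B_i$. Thus $g=\rho/6$ satisfies (1) with $\mathbf R=\mathbf w/6$, and $W(\mathbf w/6)=19/6$. ∎

## Appendix D: Proof of Theorem 2

*Upper bound.* The point $\mathbf e_1+\mathbf e_6$ has $\delta=\sigma=0$, so $F\ge0$. Let $\mathbf R\in\mathscr C$ have $\delta\ge0$ and $\sigma\le t$. By (12), $R_5\le1/3$, and (4) gives
$$\delta\le\frac1{3(k+1)}+\frac{kt}2 .$$
For $t>0$, take $k=\lfloor\sqrt{2/(3t)}\rfloor$, so that each term is at most $\sqrt{t/6}$. For $t=0$, let $k\to\infty$.

*Lower bound.* The indicators of two disjoint events with probabilities $p$ and $q$ have mutual information $\varphi(p)+\varphi(q)-\varphi(p+q)$, where $\varphi(x)=-(1-x)\log(1-x)$. This equals
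$$\int_0^p\!\!\int_0^q\frac{\log e}{1-u-v}\,dv\,du\ \sim\ pq\log e\qquad(p,q\to0).\tag{14}$$
Applied to $Z_3$ and $Z_4$, it gives $r_7\sim\epsilon^2\log e$ as $\epsilon\to0$.

If $Z_2=0$ then $Z_4=0$, and if $Z_2=1$ then $Z_3=0$. By symmetry and (5), it follows that
$$r_5=H(Z_5|Z_2)=H(Z_3|Z_2)=H(Z_3|Z_2,Z_4).$$
Hence
$$r_3-r_7-r_5=H(Z_3|Z_4)-H(Z_3|Z_2,Z_4)=I(Z_2;Z_3|Z_4).$$
Given $Z_4=1$, both $Z_2$ and $Z_3$ are constant. Given $Z_4=0$, they indicate disjoint events whose probabilities are asymptotic to $\epsilon^2$ and $\epsilon$. By (14), $I(Z_2;Z_3|Z_4)\sim\epsilon^3\log e$.

Since $T\sim3\epsilon\log(1/\epsilon)$, equation (6) gives
$$\delta(\mathbf R^\epsilon)\sim\frac{\epsilon}{3\ln(1/\epsilon)},\qquad \sigma(\mathbf R^\epsilon)\sim\frac{\epsilon^2}{3\ln(1/\epsilon)}.\tag{15}$$
Along this family, $\delta^2\sim2\sigma/(3\ln(1/\sigma))$. For $\epsilon=1/m$ with $m\to\infty$, the values of $\sigma$ tend to 0 and the ratio of consecutive values tends to 1. As $F$ is nondecreasing, the lower bound follows for all $t\to0^+$.

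*The region is not a polytope.* Suppose it were. Every vertex has $\sigma\ge0$, and those with $\sigma=0$ have $\delta\le0$. Some finite $\lambda$ would then give $\delta\le\lambda\sigma$ at every vertex, and hence on all of $\mathscr C$. But (15) shows that $\delta(\mathbf R^\epsilon)/\sigma(\mathbf R^\epsilon)\to\infty$. ∎

## Appendix E: Proof of Theorem 3

The receivers of the two halves of a message have the same side information. Hence the symmetric rate $R$ lies in the capacity region of $\mathcal P_{11}$ exactly when $R\mathbf w$ lies in that of $\mathcal P_7$. The same holds for linear codes.

*Upper bounds.* At $R\mathbf w$ we have $\delta=19R-3$, $\sigma=2-12R$ and $R_5=R$. So linear codes have $R\le3/19$, and (4) with $k=2$ gives $92R\le15$ for all codes.

The six halves of messages 1, 2 and 4 form an acyclic set, so the PM bound gives $R\le1/6$. To see that it permits $1/6$, define $\rho$ as in Appendix C on the eleven messages, with unit weights and with each special set replaced by the set of all its parts. Monotonicity and submodularity follow as before. Adding the wanted message to its interfering set raises $\rho$ from 0 to 1 at receiver 6, and from 5 to 6 at every other receiver.

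*Linear codes.* Each of $x_1+x_6$, $x_2+x_6$, $x_3+x_7$ and $x_4+x_7$ delivers two symbols in one transmission. Each of the following triples delivers the five symbols it involves:
$$(x_1+x_3,\ \ x_2+x_4,\ \ x_1+x_2+x_5),$$
$$(x_2+x_3,\ \ x_1+x_4,\ \ x_1+x_2+x_6),$$
$$(x_1+x_3,\ \ x_2+x_4,\ \ x_3+x_4+x_7).$$
Combining these codes, the message lengths
$$\mathbf v_1=(2,2,1,1,0,3,0),\quad \mathbf v_2=(1,1,2,2,0,0,3),\quad \mathbf v_3=(1,1,1,1,1,0,0)$$
are delivered with broadcast lengths 5, 5 and 3. Since $\mathbf w=\frac13\mathbf v_1+\frac13\mathbf v_2+\mathbf v_3$, the tuple $\mathbf w$ is delivered with length $19/3$.

*Nonlinear codes.* Put $y=H_b(1/4)$, $a=\frac12-\frac y3$ and $b=\frac{2y}3-\frac12$. For $\epsilon=1/2$, Proposition 5 delivers
$$\mathbf r=\big(1,1,y,y,\tfrac12,\tfrac32-y,2y-\tfrac32\big)=a\mathbf v_1+b\mathbf v_2+\tfrac12\mathbf v_3$$
with broadcast length $2+y=(5a+5b+\frac32)-b$. With $\lambda=1/(3a)=1.4519\ldots$, we have
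$$\mathbf w=\lambda\mathbf r+\big(\tfrac13-\lambda b\big)\mathbf v_2+\big(1-\tfrac\lambda2\big)\mathbf v_3,$$
and all three coefficients are positive. Time sharing delivers $\mathbf w$ with length $19/3-\lambda b<6.275$. Therefore $C_{\rm sym}>0.1593$. ∎

## Appendix F: Proof of Theorem 4

Let $\mathscr D$ be the set of tuples $(R_1,\dots,R_6,\frac12)$ whose first six coordinates lie in the two-server capacity region. From a two-server code we obtain a code for $\mathcal P_7$ by broadcasting $Y_{[6]}$ and $Y_{\{3,4\}}\oplus X_7$. Receiver 7 can compute $Y_{\{3,4\}}$, and all other receivers know $X_7$. Thus $\mathscr D\subseteq\mathscr C$. In particular, $\sigma\ge0$ on $\mathscr D$, and $\sigma=0$ implies $\delta\le0$.

Conversely, omit message 7 from the code of Appendix B. Server $\{3,4\}$ can send $j'$, and server $[6]$ can send $j''$. Scale this code to total capacity $1/2$. By (11), it uses capacity $\mu=r_7/(2T)$ at server $\{3,4\}$ and $\frac12-\mu$ at server $[6]$. Use the remaining capacity of the first server to send further bits of message 4 uncoded, and that of the second to send $x_1+x_6$. This shows that
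$$\tfrac12\mathbf R^\epsilon+\big(\tfrac12-\mu\big)(\mathbf e_4+\mathbf e_7)+\mu(\mathbf e_1+\mathbf e_6)\in\mathscr D .$$

The affine functions $\delta$ and $\sigma$ vanish at $\mathbf e_4+\mathbf e_7$ and at $\mathbf e_1+\mathbf e_6$. By (15), $\delta/\sigma$ is therefore unbounded on $\mathscr D$. The last paragraph of Appendix D now shows that $\mathscr D$ is not a polytope. ∎
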